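\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\EE}{{\mathbb{E}}}
\newcommand{\T}{{\mathrm{T}}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mb}{\mathbf}
\newcommand{\Ltwo}[1]{\left\|#1\right\|_{L^2}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{An Elementary Proof of the Central Limit Theorem\\
for the SNR at the Wiener Filter Output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\beta_K=\mb y^*(\mb{YY}^*+\rho\mb I)^{-1}\mb y$, where $\rho>0$ is fixed
and the $N\times(K+1)$ matrix $[\mb y\ \mb Y]$ has centered, proper, i.i.d.\
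complex entries weighted by a bounded variance profile. This quadratic form is
the Signal to Noise Ratio of the linear Wiener receiver. Kammoun, Kharouf,
Hachem and Najim showed that it has Gaussian fluctuations of order $K^{-1/2}$
around a deterministic approximation, and they computed the variance. We give a
short and self-contained proof of their theorem. A single estimate on a slightly
perturbed resolvent yields both the centering and the variance, and no result of
Random Matrix Theory or central limit theorem is quoted. We assume that $N/K$ is
bounded, that the fourth moment is finite, and that a non-degeneracy condition
holds. This condition is shown to be equivalent to the variance staying away
from zero.
\end{abstract}

\section{Introduction}

A receiver observes the vector of dimension $N$
$$
\mb r=\bs\Sigma\mb s+\mb n ,
$$
in which $\mb s=[s_0,\ldots,s_K]^\T$ carries uncorrelated symbols of unit power
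and $\mb n$ is an independent white noise of variance $\rho>0$. Let $\mb y$ be
the first column of $\bs\Sigma=[\mb y\ \mb Y]$. When $s_0$ is estimated by the
Wiener filter, the resulting Signal to Noise Ratio (SNR) is
$$
\beta_K=\mb y^*\mb Q\mb y,\qquad \mb Q=(\mb{YY}^*+\rho\mb I_N)^{-1}.
$$
We study $\beta_K$ for large $K$ under the model
\begin{equation}\label{eq-model}
\bs\Sigma=\frac1{\sqrt K}\left[\sigma_{nk}W_{nk}\right]_{n=1,k=0}^{N,K},
\end{equation}
where the $W_{nk}$ are i.i.d.\ and the real numbers $\sigma_{nk}$ are
deterministic. Both $N$ and the variance profile $(\sigma_{nk}^2)$ may depend on
$K$. Several multiple antenna, CDMA and MC-CDMA channels take this form
\cite{kkhn08}, and the fluctuations of $\beta_K$ govern their outage
probability. Kammoun, Kharouf, Hachem and Najim described these fluctuations by
a Central Limit Theorem (CLT) \cite[Theorem 2]{kkhn08}. Our purpose is to prove
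that theorem by elementary means.

\paragraph*{About the Literature.}
The CLT goes back to \cite{tz00} for i.i.d.\ entries and to \cite{pgz07} for
CDMA with unequal powers. For Model \eqref{eq-model}, a proof is sketched in
\cite{kkhn08} and completed in \cite{kkhn09}, where the assumptions are spelled
out. It takes the deterministic approximation of $\mb Q$ from
\cite{girko,hln07} and the error bound for this approximation from \cite{hln08}.
It then applies the CLT for martingales, for which the conditional variance has
to be identified. This last problem involves a product of two resolvents.

General results on such products are now available. They can be obtained by
differentiating a deterministic approximation with respect to an additive
perturbation, as in \cite{wcds12}. Louart \cite{louart} does so for independent
real columns: he constructs the fixed point for complex matrix parameters,
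proves that it is holomorphic, and uses Cauchy's formula. Stark and D\"ornemann
\cite{sd26} estimate the products directly, for real columns with a common
covariance. One could adapt results of this kind and combine them with a normal
approximation theorem for quadratic forms, of the type found in
\cite{gt99,ps20}. The work would then lie in the proofs of the quoted results.

We keep the idea of an additive perturbation, but use it at two real points
only, and we never solve the perturbed equations. An explicit vector satisfies
them up to an exactly computable error (Identity \eqref{eq-key}), and a maximum
principle compares this vector with the mean diagonal of the resolvent. The
centering and the variance both follow from that one comparison. Thus there is
no analytic continuation, no differentiation of a fixed point, and no second
system of approximate equations for the variance. A direct computation replaces
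the martingale argument. Beyond basic linear algebra and probability, the proof
of the CLT uses only the Efron--Stein inequality.

The separate tools are not new. The splitting of $\beta_K$ in Section
\ref{sec-end} is that of \cite{kkhn08}. The symmetric form of the fixed point
equations, the variational argument and the matrix $\mb P$ below come from the
theory of the quadratic vector equation \cite{aek19,aek17}. Comparing two
vectors at an extremal ratio is a familiar device in power control
\cite{yates}. The normal approximation follows the method of Stein \cite{stein}
and Tikhomirov \cite{tikh}.

\medskip
Section \ref{sec-first} introduces the deterministic approximation and states
the resolvent estimate. Section \ref{sec-clt} states the CLT. All the proofs are
in Section \ref{sec-proof}.

\section{Deterministic Approximation of the SNR}
\label{sec-first}

The number $\rho>0$ is fixed, and the following assumptions hold throughout.
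\begin{itemize}
\item[\textbf{A1}] The $W_{nk}$ are independent copies of a complex variable
$W$, whose law does not depend on $K$, with $\EE W=\EE W^2=0$, $\EE|W|^2=1$ and
$\kappa=\EE|W|^4<\infty$.
\item[\textbf{A2}] The ratio $N/K$ is bounded, and
$|\sigma_{nk}|\le\sigma_{\max}<\infty$ for all $n$, $k$ and $K$.
\end{itemize}
The positive constants $c$ and $C$, and those implied by $\mathcal O(\cdot)$,
depend only on $\rho$, $\kappa$ and the bounds in A2. They may change from line
to line. We write $\|\cdot\|$ for the Euclidean and spectral norms,
$\|\cdot\|_\infty$ for the maximum norm of a vector, and
$\Ltwo X=(\EE|X|^2)^{1/2}$. For $0\le k\le K$, put
$\mb D_k=\diag(\sigma_{1k}^2,\ldots,\sigma_{Nk}^2)$.

Rows and columns of $\mb Y$ will be treated alike. An index
$i\in\{1,\ldots,N+K\}$ stands for row $n$ if $i=n\le N$, and for column $k$ if
$i=N+k$. For $x\in[0,1]$, define
$$
\mb V=\frac1K\left[\sigma_{nk}^2\right]_{n=1,k=1}^{N,K},\qquad
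\mb S=\begin{bmatrix}\mb 0&\mb V\\ \mb V^\T&\mb 0\end{bmatrix},\qquad
\bs\Lambda_x=\diag(\lambda_i(x))=
\begin{bmatrix}\rho\mb I_N+x\mb D_0&\mb 0\\ \mb 0&\mb I_K\end{bmatrix},
$$
and let $F_x:\mathbb R^{N+K}\to\mathbb R^{N+K}$ be the map
$$
F_x(\mb p)_i=p_i\left(\lambda_i(x)+(\mb{Sp})_i\right).
$$
Note that $c\le\lambda_i(x)\le C$ and $0\le S_{ij}\le C/K$. A vector is called
positive if all its entries are positive.

\begin{proposition}\label{prop-stab}
Assume A2.
\begin{itemize}
\item[1)] Let $x\in[0,1]$, and let $\mb p,\mb q$ be positive vectors such that
the entries of $F_x(\mb p)$ and $F_x(\mb q)$ lie in $[1/2,2]$. Then the entries
of $\mb p$ and $\mb q$ lie in $[c,C]$, and
$\|\mb p-\mb q\|_\infty\le C\|F_x(\mb p)-F_x(\mb q)\|_\infty$.
\item[2)] Exactly one positive vector $\mb m$ satisfies $F_0(\mb m)_i=1$ for
all $i$.
\end{itemize}
\end{proposition}

Write $\mb m=[t_1,\ldots,t_N,\rho\tilde t_1,\ldots,\rho\tilde t_K]^\T$,
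$\mb T=\diag(t_n)$ and $\widetilde{\mb T}=\diag(\tilde t_k)$. The equations for
$\mb m$ become
$$
t_n=\frac1{\rho\bigl(1+\frac1K\sum_{k=1}^K\sigma_{nk}^2\tilde t_k\bigr)},
\qquad
\tilde t_k=\frac1{\rho\bigl(1+\frac1K\tr\mb D_k\mb T\bigr)} .
$$
This is the system of \cite[Proposition 1]{kkhn08} at $z=-\rho$. The solution
used there is positive at that point \cite[Theorem 1]{kkhn09}, so our $\mb T$ is
the matrix called $\mb T(-\rho)$ in those papers. The deterministic
approximation of the SNR is
$$
\bar\beta_K=\frac1K\tr\mb D_0\mb T .
$$

The matrix $\mb P=[m_iS_{ij}m_j]$ is symmetric with nonnegative entries. Its
$i$th row sums to $1-\lambda_i(0)m_i\le1-c$. Hence $\|\mb P\|\le1-c$, and by the
Neumann series the vectors
$$
\mb a=[\sigma_{10}^2t_1,\ldots,\sigma_{N0}^2t_N,0,\ldots,0]^\T\in\mathbb R^{N+K},
\qquad \mb v=(\mb I+\mb P)^{-1}\mb a
$$
satisfy $\|\mb a\|_\infty\le C$ and $\|\mb v\|_\infty\le C$. The next theorem
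contains everything we need to know about the random matrix $\mb Y$.

\begin{theorem}\label{th-first}
Assume A1 and A2, and let $\mb Q_x=(\mb{YY}^*+\rho\mb I_N+x\mb D_0)^{-1}$, so
that $\mb Q_0=\mb Q$. For $0\le x\le K^{-1/2}$ and $1\le n\le N$,
$$
\Ltwo{\tr\mb D_0\mb Q_x-K\bar\beta_K+x\,\mb a^\T\mb v}\le C
\qquad\text{and}\qquad
\Ltwo{Q_{nn}-t_n}\le\frac C{\sqrt K}.
$$
\end{theorem}

\section{Fluctuations of the SNR: the CLT}
\label{sec-clt}

The non-degeneracy condition is the following.
\begin{itemize}
\item[\textbf{A3}] $\liminf_K\nu_K>0$, where
$\displaystyle\nu_K=\frac{\kappa-1}K\tr\mb D_0
+\frac1{K^2}\sum_{k=1}^K\tr\mb D_0\mb D_k$.
\end{itemize}

\begin{theorem}\label{th-main}
Assume A1 and A2. With $k$ and $l$ ranging over $1,\ldots,K$, set
$$
\mb A=\left[\frac1K\,\frac{\frac1K\tr\mb D_k\mb D_l\mb T^2}
{\left(1+\frac1K\tr\mb D_k\mb T\right)^2}\right]_{k,l},\quad
\bs\Delta=\diag\left(\Bigl(1+\frac1K\tr\mb D_k\mb T\Bigr)^2\right),\quad
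\mb g=\left[\frac1K\tr\mb D_0\mb D_k\mb T^2\right]_k .
$$
\begin{itemize}
\item[1)] The matrix $\mb I_K-\mb A$ is invertible, and
$$
\Theta_K^2=\frac{\kappa-1}K\tr\mb D_0^2\mb T^2
+\frac1K\mb g^\T(\mb I_K-\mb A)^{-1}\bs\Delta^{-1}\mb g
$$
satisfies $c\nu_K^2\le\Theta_K^2\le C\nu_K$. In particular,
$0<\liminf_K\Theta_K^2\le\limsup_K\Theta_K^2<\infty$ if and only if A3 holds.
\item[2)] If A3 holds, then
$$
\sqrt K\,\frac{\beta_K-\bar\beta_K}{\Theta_K}
\xrightarrow[K\to\infty]{}\mathcal N(0,1)\quad\text{in distribution.}
$$
\end{itemize}
\end{theorem}

The formula of \cite{kkhn08} for separable profiles is recovered as well.

\begin{corollary}\label{cor-sep}
Assume A1, A2 and $\sigma_{nk}^2=d_n\tilde d_k$ with $d_n,\tilde d_k\ge0$. Put
$\gamma=\frac1K\sum_{n=1}^Nd_n^2t_n^2$ and
$\tilde\gamma=\frac1K\sum_{k=1}^K\tilde d_k^2\tilde t_k^2$. Then
$\rho^2\gamma\tilde\gamma\le1-c$ and
$$
\Theta_K^2=\tilde d_0^2\,\gamma\left(\kappa-1+
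\frac{\rho^2\gamma\tilde\gamma}{1-\rho^2\gamma\tilde\gamma}\right).
$$
\end{corollary}

\begin{remark}
Theorem \ref{th-main} contains \cite[Theorem 2]{kkhn08} in its precise form
\cite[Theorem 3]{kkhn09}. In addition to A1 and A2, the latter assumes that
$\EE|W|^8<\infty$, that $K/N$ is bounded, that
$\liminf_K\min_{0\le k\le K}\frac1K\tr\mb D_k>0$, and that either $\kappa>1$ or
the second term of $\nu_K$ stays away from zero. These conditions imply A3. It
is remarked in \cite{kkhn09} that a moment of order $4+\epsilon$ would suffice.
\end{remark}

\section{Proofs}
\label{sec-proof}

We use the Efron--Stein inequality in the following form
\cite[Theorem 3.1]{blm}. Let $X$ be a real square integrable function of $K$
independent random vectors, and for each $k$ let $X^{(k)}$ be a square
integrable function of all of them but the $k$th. Then
$\var X\le\sum_k\EE|X-X^{(k)}|^2$.

We also need the variance of a quadratic form. Let $\mb w$ have i.i.d.\ entries
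with the law of $W$, or with that of $\overline W$. By A1, the variables
$|w_n|^2-1$ and $\bar w_nw_l$ ($n\neq l$) are centered and pairwise orthogonal
in $L^2$. So, for every deterministic complex matrix $\mb M$, we have
$\EE\,\mb w^*\mb{Mw}=\tr\mb M$ and
\begin{equation}\label{eq-qf}
\EE\left|\mb w^*\mb{Mw}-\tr\mb M\right|^2
=(\kappa-2)\sum_n|M_{nn}|^2+\tr\mb{MM}^*\le\kappa\tr\mb{MM}^* .
\end{equation}

\subsection{Proof of Proposition \ref{prop-stab}}

From $F_x(\mb p)_i\le2$ we get $p_i\le2/\lambda_i(x)\le C$ for all $i$. Thus
$(\mb{Sp})_i\le C$, and $F_x(\mb p)_i\ge1/2$ gives $p_i\ge c$. The same holds
for $\mb q$.

Let $R\ge1$ be the largest of all the ratios $p_j/q_j$ and $q_j/p_j$. By
symmetry, we may assume that $p_i=Rq_i$ for some $i$. Since $p_j\ge q_j/R$ for
all $j$, we have $p_i(\mb{Sp})_i\ge q_i(\mb{Sq})_i$, whence
$$
F_x(\mb p)_i-F_x(\mb q)_i\ge\lambda_i(x)(p_i-q_i)\ge c(R-1).
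$$
As $\|\mb p-\mb q\|_\infty\le C(R-1)$, this proves 1) and the uniqueness in 2).

For existence, note that
$\frac12\mb p^\T\mb{Sp}+\sum_i(\lambda_i(0)p_i-\log p_i)$ tends to $+\infty$ at
the boundary of the positive orthant and at infinity. This function therefore
has a minimizer $\mb m$, and the vanishing of its gradient reads
$F_0(\mb m)_i=1$ for all $i$. \qed

\subsection{Proof of Theorem \ref{th-first}}

Both left-hand sides are at most $CK$, so we may assume that $K$ exceeds a large
constant. Fix $x\in[0,K^{-1/2}]$ and put
$$
\mb H=\begin{bmatrix}\mb 0&\mb Y\\-\mb Y^*&\mb 0\end{bmatrix},\qquad
\mb G=(\bs\Lambda_x+\mb H)^{-1}.
$$
Since $\mb H^*=-\mb H$, we have
$\re\mb z^*(\bs\Lambda_x+\mb H)\mb z\ge c\|\mb z\|^2$ for all $\mb z$. Hence
$\mb G$ exists and $\|\mb G\|\le C$. Its two diagonal blocks are $\mb Q_x$ and
$(\mb I_K+\mb Y^*(\rho\mb I_N+x\mb D_0)^{-1}\mb Y)^{-1}$, which are Hermitian
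positive definite.

Fix an index $i$. Delete row and column $i$ of $\bs\Lambda_x+\mb H$, invert, and
insert a zero row and column at position $i$. Call the result $\mb G^{(i)}$. For
the same reasons, $\|\mb G^{(i)}\|\le C$ and its diagonal blocks are positive
semidefinite. Let $\mb h$ be column $i$ of $\mb H$. It is independent of
$\mb G^{(i)}$ and supported in one of the two blocks. Denote by $\EE_i$ the
integration over $\mb h$ alone, and let
$\mb S_i=\EE\,\mb{hh}^*=\diag(S_{i1},\ldots,S_{i,N+K})$. If a matrix $\mb X$ is
independent of $\mb h$ and $\|\mb X\|\le C$, then \eqref{eq-qf} gives
\begin{equation}\label{eq-h}
\EE_i\,\mb h^*\mb{Xh}=\tr\mb S_i\mb X=\mathcal O(1),\qquad
\EE_i\left|\mb h^*\mb{Xh}-\tr\mb S_i\mb X\right|^2\le C/K .
\end{equation}
With $\mb e_i$ the $i$th coordinate vector, the block inversion formula reads
\begin{equation}\label{eq-schur}
\mb G-\mb G^{(i)}=\frac1{\zeta_i}
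\bigl(\mb e_i-\mb G^{(i)}\mb h\bigr)\bigl(\mb e_i^*+\mb h^*\mb G^{(i)}\bigr),
\qquad \zeta_i=\lambda_i(x)+\mb h^*\mb G^{(i)}\mb h\ge c .
\end{equation}
In particular, $G_{ii}=1/\zeta_i$.

\paragraph*{Step 1: traces have bounded variance.}
Let $\mb B$ be a deterministic real diagonal matrix. We claim that
\begin{equation}\label{eq-trace}
\Ltwo{\tr\mb B(\mb G-\mb G^{(i)})}\le C\|\mb B\|,\qquad
\Ltwo{\tr\mb B(\mb G-\EE\mb G)}\le C\|\mb B\| .
\end{equation}
We may take $\|\mb B\|=1$. By \eqref{eq-schur},
$\tr\mb B(\mb G-\mb G^{(i)})=\psi_i/\zeta_i$, where
$\psi_i=B_{ii}-\mb h^*\mb G^{(i)}\mb B\mb G^{(i)}\mb h$. Since $\zeta_i\ge c$ and
$|\EE_i\psi_i|\le C$, we obtain from \eqref{eq-h} that
$$
\Ltwo{\tr\mb{BG}-\tr\mb{BG}^{(i)}-\frac{\EE_i\psi_i}{\EE_i\zeta_i}}
\le C\Ltwo{\psi_i-\EE_i\psi_i}+C\Ltwo{\zeta_i-\EE_i\zeta_i}\le\frac C{\sqrt K}.
$$
The first bound in \eqref{eq-trace} follows, because
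$\EE_i\psi_i/\EE_i\zeta_i$ is bounded. For $i=N+k$, the two terms subtracted
from $\tr\mb{BG}$ do not involve column $k$ of $\mb Y$. The Efron--Stein
inequality over the $K$ columns thus gives the second bound.

\paragraph*{Step 2: the mean diagonal is an approximate solution.}
Let $q_i=\EE G_{ii}\in(0,C]$ and $\mu_i=\EE\zeta_i$. We have
$\EE_i\zeta_i=\lambda_i(x)+\tr\mb S_i\mb G^{(i)}$ and
$\EE\tr\mb S_i\mb G=(\mb{Sq})_i$. Since $\|\mb S_i\|\le C/K$, the two bounds
\eqref{eq-trace} yield
$$
\Ltwo{\EE_i\zeta_i-\lambda_i(x)-(\mb{Sq})_i}\le C/K .
$$
Consequently $\mu_i=\lambda_i(x)+(\mb{Sq})_i+\mathcal O(1/K)$. Together with
\eqref{eq-h}, this bound also gives $\var\zeta_i\le C/K$. Now $q_i=\EE(1/\zeta_i)$,
so
$$
q_i\mu_i-1=\EE\,\frac{(\zeta_i-\mu_i)^2}{\mu_i\zeta_i}=\mathcal O(1/K).
$$
We conclude that $F_x(\mb q)_i=1+\mathcal O(1/K)$ for all $i$.

\paragraph*{Step 3: an explicit approximate solution.}
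Let $p_i=m_i(1-xv_i)$, which is positive for large $K$. Using
$F_0(\mb m)_i=1$ and then $\mb a-\mb{Pv}=\mb v$, we find
\begin{equation}\label{eq-key}
F_x(\mb p)_i=(1-xv_i)\bigl(1+xa_i-x(\mb{Pv})_i\bigr)=1-x^2v_i^2 .
\end{equation}
This is also $1+\mathcal O(1/K)$, so Proposition \ref{prop-stab} gives
$\|\mb q-\mb p\|_\infty\le C/K$. Therefore
$$
\EE\tr\mb D_0\mb Q_x=\sum_{n=1}^N\sigma_{n0}^2q_n
=\sum_{n=1}^Na_n(1-xv_n)+\mathcal O(1)
=K\bar\beta_K-x\,\mb a^\T\mb v+\mathcal O(1),
$$
and \eqref{eq-trace} completes the proof of the first estimate. For the second,
take $x=0$. Then $\EE Q_{nn}=t_n+\mathcal O(1/K)$, and
$\var Q_{nn}\le\EE(1/\zeta_n-1/\mu_n)^2\le C\var\zeta_n\le C/K$. \qed

\subsection{Proof of Theorem \ref{th-main}--1) and of Corollary \ref{cor-sep}}

The last $K$ entries of $\mb m$ are the diagonal entries of $\bs\Delta^{-1/2}$.
It follows from the definitions that
$$
\mb P=\begin{bmatrix}\mb 0&\mb{TV}\bs\Delta^{-1/2}\\
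\bs\Delta^{-1/2}\mb V^\T\mb T&\mb 0\end{bmatrix},\qquad
\mb{Pa}=\begin{bmatrix}\mb 0\\ \bs\Delta^{-1/2}\mb g\end{bmatrix},\qquad
\mb A=\bs\Delta^{-1}\mb V^\T\mb T^2\mb V .
$$
So $\mb P^2$ is block diagonal, with lower block
$\bs\Delta^{1/2}\mb A\bs\Delta^{-1/2}$. As $\|\mb P\|\le1-c$, the matrix
$\mb I_K-\mb A$ is invertible, and
$$
\mb g^\T(\mb I_K-\mb A)^{-1}\bs\Delta^{-1}\mb g
=(\mb{Pa})^\T(\mb I-\mb P^2)^{-1}\mb{Pa}=\sum_{j\ge1}\|\mb P^j\mb a\|^2 .
$$
Moreover $\mb a^\T\mb P^j\mb a=0$ for odd $j$, so that
$\mb a^\T\mb v=\sum_{j\ge0}\|\mb P^j\mb a\|^2$. Since
$\|\mb a\|^2=\tr\mb D_0^2\mb T^2$, we arrive at
\begin{equation}\label{eq-theta}
K\Theta_K^2=(\kappa-1)\|\mb a\|^2+\sum_{j\ge1}\|\mb P^j\mb a\|^2
=(\kappa-2)\|\mb a\|^2+\mb a^\T\mb v .
\end{equation}

The series in \eqref{eq-theta} lies between $\|\mb{Pa}\|^2$ and
$C\|\mb{Pa}\|^2$. If $\mb z$ has $N+K$ entries in $[0,C]$ and
$\langle\mb z\rangle=\frac1K\sum_iz_i$, then
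$c\langle\mb z\rangle^2\le\frac1K\|\mb z\|^2\le C\langle\mb z\rangle$, the lower
bound being the Cauchy--Schwarz inequality. As $\kappa\ge1$, this gives
$$
c\left((\kappa-1)\langle\mb a\rangle^2+\langle\mb{Pa}\rangle^2\right)
\le\Theta_K^2\le
C\left((\kappa-1)\langle\mb a\rangle+\langle\mb{Pa}\rangle\right).
$$
Because $c\le m_i\le C$, the numbers $\langle\mb a\rangle$ and
$\langle\mb{Pa}\rangle$ are within constant factors of $\frac1K\tr\mb D_0$ and
$\frac1{K^2}\sum_{k=1}^K\tr\mb D_0\mb D_k$ respectively. Using
$\kappa-1\ge(\kappa-1)^2/\kappa$, we get $c\nu_K^2\le\Theta_K^2\le C\nu_K$.
Finally $\nu_K\le C$ by A2, and part 1) is proved.

In the separable case, the upper right block of $\mb P$ is
$\frac\rho K\mb z\tilde{\mb z}^\T$ with $z_n=d_nt_n$ and
$\tilde z_k=\tilde d_k\tilde t_k$, and the upper block of $\mb a$ is
$\tilde d_0\mb z$. Hence $\|\mb P\|^2=\rho^2\gamma\tilde\gamma$ and
$\|\mb P^j\mb a\|^2=K\tilde d_0^2\gamma(\rho^2\gamma\tilde\gamma)^j$. Summing the
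series in \eqref{eq-theta} proves Corollary \ref{cor-sep}. \qed

\subsection{A quadratic form with a deterministic matrix}

Let $\mathcal F$ be the class of differentiable functions
$f:\mathbb R\to\mathbb C$ such that $|f'|\le1$ and $f'$ is $1$-Lipschitz. Put
$$
U=1+|W|^2,\qquad
\varepsilon_K=\EE\left[U^2\min\bigl(1,U/\sqrt K\bigr)\right].
$$
Then $\varepsilon_K\ge K^{-1/2}$, and $\varepsilon_K\to0$ by dominated
convergence. From now on, $\mb w=[W_{10},\ldots,W_{N0}]^\T$.

\begin{lemma}\label{lem-stein}
Let $\mb M$ be a deterministic Hermitian $N\times N$ matrix with
$\|\mb M\|\le\sigma_{\max}^2/\rho$, and let
$\xi=(\mb w^*\mb{Mw}-\tr\mb M)/\sqrt K$. For every $f\in\mathcal F$,
$$
\left|\EE[\xi f(\xi)]-\EE[\xi^2]\,\EE[f'(\xi)]\right|\le C\varepsilon_K .
$$
\end{lemma}

\begin{proof}
Let $\mb M_\circ$ be $\mb M$ with its diagonal set to zero, so that
$\|\mb M_\circ\|\le C$, and let $\mb u=\mb M_\circ\mb w$. Applying \eqref{eq-qf}
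to the rank one matrix $\mb M_\circ\mb e_n\mb e_n^*\mb M_\circ$ shows that
$\EE|u_n|^4\le C$. Set
$$
X_n=M_{nn}(|w_n|^2-1)+\re(\bar w_nu_n),\qquad
Z_n=M_{nn}(|w_n|^2-1)+2\re(\bar w_nu_n).
$$
Then $\xi=\sum_nX_n/\sqrt K$, while $Z_n/\sqrt K$ collects the terms of $\xi$
that involve $w_n$. With $\xi^{(n)}=\xi-Z_n/\sqrt K$, the pair
$(\xi^{(n)},u_n)$ is therefore independent of $w_n$, and
$\EE[X_nf(\xi^{(n)})]=0$. The inequality
$|f(s+z)-f(s)-zf'(s)|\le2|z|\min(1,|z|)$ now gives
\begin{equation}\label{eq-taylor}
\Bigl|\EE[\xi f(\xi)]-\frac1K\sum_n\EE[X_nZ_nf'(\xi^{(n)})]\Bigr|
\le\frac2K\sum_n\EE\left[|X_nZ_n|\min\bigl(1,|Z_n|/\sqrt K\bigr)\right]
\le C\varepsilon_K .
\end{equation}
For the last step, note that $|X_n|$ and $|Z_n|$ are at most
$C(1+|u_n|)(1+|w_n|^2)$. By independence, each expectation in the second sum is
at most $C\,\EE(1+|u_n|)^3\,\varepsilon_K$.

In the first sum of \eqref{eq-taylor}, integrate over $w_n$. Since $\EE W^2=0$,
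this replaces $X_nZ_n$ with
$$
\Gamma_n=(\kappa-1)M_{nn}^2+|u_n|^2+3M_{nn}\re(\tau u_n),\qquad
\tau=\EE\bigl[|W|^2\overline W\bigr].
$$
Next, replace $f'(\xi^{(n)})$ with $f'(\xi)$. Each expectation changes by at
most $\Ltwo{\Gamma_n}\Ltwo{Z_n}/\sqrt K\le C/\sqrt K$. Thus
$\EE[\xi f(\xi)]=\EE[\Gamma f'(\xi)]+\mathcal O(\varepsilon_K)$, where
$$
\Gamma=\frac1K\sum_n\Gamma_n=\frac1K\left((\kappa-1)\|\mb b\|^2
+\mb w^*\mb M_\circ^2\mb w+3\re(\tau\,\mb b^\T\mb M_\circ\mb w)\right),
\qquad \mb b=[M_{11},\ldots,M_{NN}]^\T .
$$
By \eqref{eq-qf}, we have $\EE\Gamma=\EE\xi^2$ and
$\var(\mb w^*\mb M_\circ^2\mb w)\le CK$. Also
$\EE|\mb b^\T\mb M_\circ\mb w|^2=\|\mb M_\circ\mb b\|^2\le CK$. Hence
$\Ltwo{\Gamma-\EE\xi^2}\le C/\sqrt K$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{th-main}--2)}
\label{sec-end}

The Hermitian matrix $\mb M=[\sigma_{n0}Q_{nl}\sigma_{l0}]_{n,l=1}^N$ is
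independent of $\mb w$, and its norm is at most $\sigma_{\max}^2/\rho$. We have
$$
\sqrt K(\beta_K-\bar\beta_K)=\xi_K+\chi_K,\qquad
\xi_K=\frac{\mb w^*\mb{Mw}-\tr\mb M}{\sqrt K},\qquad
\chi_K=\frac{\tr\mb D_0\mb Q-K\bar\beta_K}{\sqrt K}.
$$
Theorem \ref{th-first} at $x=0$ gives $\Ltwo{\chi_K}\le C/\sqrt K$. As for
$\xi_K$, \eqref{eq-qf} shows that
\begin{equation}\label{eq-cond}
K\,\EE[\xi_K^2\,|\,\mb Y]
=(\kappa-2)\sum_n\sigma_{n0}^4Q_{nn}^2+\tr\mb D_0\mb Q\mb D_0\mb Q .
\end{equation}
Since $Q_{nn}$ and $t_n$ are bounded, Theorem \ref{th-first} shows that the sum
over $n$ is within $C\sqrt K$ of $\|\mb a\|^2$ in $L^2$. For the trace, the
resolvent identity
$\mb Q-\mb Q_x=x\mb{QD}_0\mb Q-x^2\mb{QD}_0\mb{QD}_0\mb Q_x$ gives
$$
\tr\mb D_0\mb Q\mb D_0\mb Q
=\frac{\tr\mb D_0\mb Q-\tr\mb D_0\mb Q_x}x+\mathcal O(Kx).
$$
Choose $x=K^{-1/2}$ and apply Theorem \ref{th-first} at $0$ and at $x$. The
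right-hand side is then within $C\sqrt K$ of $\mb a^\T\mb v$ in $L^2$. Comparing
\eqref{eq-cond} with \eqref{eq-theta}, we obtain
$$
\Ltwo{\EE[\xi_K^2\,|\,\mb Y]-\Theta_K^2}\le C/\sqrt K .
$$
Lemma \ref{lem-stein}, applied conditionally on $\mb Y$, therefore yields
\begin{equation}\label{eq-stein}
\left|\EE[\xi_Kf(\xi_K)]-\Theta_K^2\,\EE[f'(\xi_K)]\right|\le C\varepsilon_K
\qquad\text{for all }f\in\mathcal F .
\end{equation}

Let $\varphi(\omega)=\EE e^{\imath\omega\xi_K}$. With
$f(s)=e^{\imath\omega s}/(1+\omega^2)$, Inequality \eqref{eq-stein} becomes
$|\varphi'(\omega)+\omega\Theta_K^2\varphi(\omega)|
\le C(1+\omega^2)\varepsilon_K$. Consequently,
$$
\left|\varphi(\omega)-e^{-\omega^2\Theta_K^2/2}\right|
=\left|\int_0^\omega e^{-(\omega^2-s^2)\Theta_K^2/2}
\left(\varphi'(s)+s\Theta_K^2\varphi(s)\right)ds\right|
\le C(|\omega|+|\omega|^3)\,\varepsilon_K .
$$
Under A3, part 1) shows that $1/\Theta_K$ is bounded for large $K$. Replacing
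$\omega$ with $\omega/\Theta_K$, we see that the characteristic function of
$\xi_K/\Theta_K$ converges pointwise to $e^{-\omega^2/2}$. Since
$\chi_K/\Theta_K\to0$ in $L^2$, the theorem is proved. \qed

\begin{remark}
The proof also gives a rate. By Stein's inequality \cite[Theorem 3.1]{ross}, the
$1$-Wasserstein distance between the law of a real square integrable $X$ and
$\mathcal N(0,1)$ is at most
$2\sup_{f\in\mathcal F}|\EE[Xf(X)]-\EE[f'(X)]|$. Rescale \eqref{eq-stein} by
$\Theta_K$ and use the bound on $\chi_K$. Under A1--A3, the distance for
$X=\sqrt K(\beta_K-\bar\beta_K)/\Theta_K$ is then at most $C'\varepsilon_K$ for
large $K$, where $C'$ depends also on $\liminf_K\nu_K$. If $\EE|W|^6<\infty$,
then $\varepsilon_K\le\EE[U^3]/\sqrt K$.
\end{remark}

\section{Conclusion}

For a bounded variance profile and a bounded ratio $N/K$, the CLT for the SNR of
the Wiener receiver holds under the four moment conditions of A1, as soon as the
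variance $\Theta_K^2$ stays away from zero. Its centering and its variance are
both read from one first order estimate, and its Gaussian shape from one Taylor
expansion.

\end{document}
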